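# Dependence of Turbo Algorithms on the Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** A turbo algorithm runs on a communication graph of a compound system, and a system generally has many such graphs. Fabre proved that the choice does not affect the limit for involutive systems, and asked whether accessible stationary points depend on it in general. We show that they do, even when they are unique. For every $n\ge3$, we build a finite $(\min,+)$ system with $n^{n-2}$ communication graphs. Each graph has exactly one accessible stationary point, which updates in random order reach almost surely, and the decisions obtained on any two graphs disagree on every variable. Variants of the construction prescribe arbitrary finite sets of accessible points on these graphs.

In the other direction, we use only the four basic axioms on composition and reduction. The full set of stationary points yields the same approximately reduced components on all communication graphs. If the algorithm stops in finitely many steps for every fair schedule on every communication graph, its result depends neither on the schedule nor on the graph. For communication graphs, involutivity can thus be replaced by sure termination, but not by almost sure termination.

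**Key-words:** turbo algorithm, communication graph, stationary point, min-sum algorithm, asynchronous schedule

## 1 Introduction

A turbo algorithm analyzes a large system by letting its components exchange messages about their shared variables. One must first decide which components talk to each other. When $n$ components share a variable, it is not necessary to link all pairs, since any tree on them will carry the information. Deleting superfluous links produces a *communication graph*. The choice between these graphs looks like an implementation detail, and we ask whether it can change the answer.

Fabre [1] derived turbo algorithms from four axioms on the composition and reduction of systems. Under a fifth axiom, involutivity, he proved that the limit does not depend on the graph [1, theorem 6]. For constraint systems, this is the fact that redundant edges play no role in pairwise consistency [2]. For general systems, he left open whether the stationary points *accessible* from the standard initialization depend on the communication graph [1, section 4.4.2].

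For the sum-product algorithm, several graph transformations have since been shown to preserve the critical points of a free energy, and hence the fixed points [3, 4, 5]. These arguments are not available in the axiomatic setting, and they do not tell which fixed points can be reached. Join-graph propagation [6] also varies the graph, but it may change clusters and edge labels, and so the approximation itself. Here the components are fixed, and an edge always carries all the variables shared by its ends.

This paper locates the limit of Fabre's invariance theorem. After recalling the framework (section 2), we show what the four basic axioms imply (section 3). The stationary points of two communication graphs are in a bijection that preserves the approximately reduced components. If the algorithm terminates for all fair schedules on all communication graphs, it always returns the same result. We then show that this is close to the best possible (section 4). If termination is only required with probability one, the result of a $(\min,+)$ system can be any prescribed function of the tree chosen for a single shared variable. Throughout, convergence means that messages become exactly stationary after finitely many updates.

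Some of our tools have a history. The sliding of an edge comes from work on junction trees [7, 8], and the description of communication graphs in the appendix is in the spirit of [2, 9]. Lemma 3 adapts the valency argument of Fischer, Lynch and Paterson [10], as used by Jaggard *et al.* [11] and Dolev *et al.* [12]. The last two papers allow simultaneous updates, so their theorems do not directly cover the one-at-a-time updates of [1]. That message passing can evaluate circuits is folklore. Section 4 needs an exact version, with feedback and for every order of updates.

## 2 Modular systems and their communication graphs

**Notations.** We follow [1]. Variables are finitely many, and script letters $\mathcal V,\mathcal L,\dots$ denote sets of variables. We write $[E]$ for the indicator of a condition $E$.

### 2.1 Axioms

Systems have a commutative and associative composition $\wedge$, and reductions $\Pi_{\mathcal V}$. A system $\mathcal S$ *operates on* $\mathcal V$ if $\Pi_{\mathcal V}(\mathcal S)=\mathcal S$. We assume the following.

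- **(a1)** $\Pi_{\mathcal V_1}\circ\Pi_{\mathcal V_2}=\Pi_{\mathcal V_1\cap\mathcal V_2}$.
- **(a2)** Every system operates on some set of variables.
- **(a3)** If $\mathcal S_1,\mathcal S_2$ operate on $\mathcal V_1,\mathcal V_2$ and $\mathcal V\supseteq\mathcal V_1\cap\mathcal V_2$, then $\Pi_{\mathcal V}(\mathcal S_1\wedge\mathcal S_2)=\Pi_{\mathcal V}(\mathcal S_1)\wedge\Pi_{\mathcal V}(\mathcal S_2)$.
- **(a4)** Composition has a unit $\mathbb I$, which operates on $\emptyset$.

In particular, if $\mathcal M$ operates on a subset of $\mathcal V$, then

$$\Pi_{\mathcal V}(\mathcal S\wedge\mathcal M)=\Pi_{\mathcal V}(\mathcal S)\wedge\mathcal M. \tag{1}$$

Involutivity, the identity $\mathcal S\wedge\Pi_{\mathcal V}(\mathcal S)=\mathcal S$, is never assumed.

**Example.** In the $(\min,+)$ setting, a system is a cost function of variables with finite domains. Composition adds costs, and $\Pi_{\mathcal V}$ minimizes over the variables outside $\mathcal V$. Costs are taken up to an additive constant, which is the usual renormalization. The $(+,*)$ setting is similar, with nonnegative weights taken up to a positive factor.

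### 2.2 Graphs

Let $\mathcal S=\mathcal S_1\wedge\dots\wedge\mathcal S_N$, where $\mathcal S_i$ operates on $\mathcal V_i$. The *label* of a pair $ij$ is $\mathcal V_{i,j}=\mathcal V_i\cap\mathcal V_j$. The connectivity graph $\mathcal G^{cnx}$ has the pairs with nonempty label as edges. An edge $ij$ is *superfluous* if another path joins $i$ to $j$ through components that all contain $\mathcal V_{i,j}$. A *communication graph* is what remains of $\mathcal G^{cnx}$ when superfluous edges have been deleted one by one until none is left.

**Definition 1** *Two communication graphs $\mathcal G,\hat{\mathcal G}$ differ by a slide if $\hat{\mathcal G}$ is obtained by replacing an edge $ij$ of $\mathcal G$ with a new edge $ik$ of the same label, where $jk$ is an edge of both graphs.*

**Lemma 1** *Any two communication graphs of $\mathcal S$ are related by a sequence of slides.*

The proof is given in appendix A.

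### 2.3 The turbo algorithm

Algorithm $\mathbf A_1$ of [1] keeps a message $\mathcal M_{i,j}$ on each *arc* (oriented edge) of a communication graph $\mathcal G$. All messages start at $\mathbb I$. Each step selects one arc $(i,j)$ and performs

$$\mathcal M_{i,j}:=\Pi_{\mathcal V_{i,j}}\Big[\mathcal S_i\wedge\bigwedge_{k\in\mathbf N(i)\setminus j}\mathcal M_{k,i}\Big], \tag{2}$$

where $\mathbf N(i)$ is the set of neighbors of $i$. The *outcome* of a message vector $\mathcal M$ is the family of approximately reduced components

$$\mathcal S'_i=\mathcal S_i\wedge\bigwedge_{k\in\mathbf N(i)}\mathcal M_{k,i},\qquad 1\le i\le N. \tag{3}$$

As in [1], runs on different graphs are compared through their outcomes.

A vector is a *stationary point* if no update changes it. It is *accessible* if finitely many updates produce it from the initialization. A run is *fair* if it selects each arc infinitely often. We say that $\mathbf A_1$ *terminates on* $\mathcal G$ if every fair run reaches a stationary point after finitely many steps.

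## 3 Properties preserved by a change of graph

This section assumes only (a1–a4), except where stated.

### 3.1 Effect of a slide

Fix a slide as in definition 1. Put $\mathcal L=\mathcal V_{i,j}=\mathcal V_{i,k}$ and $\mathcal K=\mathcal V_{j,k}$, so that $\mathcal L\subseteq\mathcal K$. In each graph, the four arcs between $i,j,k$ are called *special*. The other arcs are *ordinary*, and belong to both graphs.

**Definition 2** *Vectors $\mathcal M$ on $\mathcal G$ and $\hat{\mathcal M}$ on $\hat{\mathcal G}$ are coupled if they agree on ordinary arcs and*

$$\begin{aligned}
\mathcal M_{i,j}&=\hat{\mathcal M}_{i,k}, &\qquad \mathcal M_{j,k}&=\hat{\mathcal M}_{j,k}\wedge\hat{\mathcal M}_{i,k},\\
\mathcal M_{j,i}&=\hat{\mathcal M}_{k,i}, &\qquad \hat{\mathcal M}_{k,j}&=\mathcal M_{k,j}\wedge\mathcal M_{i,j}.
\end{aligned} \tag{4}$$

The initial vectors are coupled. The *block update* on $\mathcal G$ is the sequence $(i,j),(k,j),(j,k),(j,i)$. On $\hat{\mathcal G}$, it is the same sequence with $j$ and $k$ exchanged. After a block update, the four special arcs satisfy (2) with equality.

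**Lemma 2**
1. *Coupled vectors have the same outcome.*
2. *They remain coupled if an arc common to both graphs is updated on both sides.*
3. *Vectors that agree on ordinary arcs are coupled after a block update on both sides.*

**Proof.** By (4), the composition of the special messages entering $i$ is the same in both graphs. The same holds at $j$ and at $k$. This gives 1, and also 2 for ordinary arcs.

Let $\mathcal R_l$ be the composition of $\mathcal S_l$ with the ordinary messages entering $l$. Updating $(j,k)$ gives $\hat{\mathcal M}_{j,k}=\Pi_{\mathcal K}(\mathcal R_j)$ and, by (1),

$$\mathcal M_{j,k}=\Pi_{\mathcal K}(\mathcal R_j\wedge\mathcal M_{i,j})=\Pi_{\mathcal K}(\mathcal R_j)\wedge\mathcal M_{i,j}.$$

So (4) is preserved. The arc $(k,j)$ is symmetric, which proves 2.

By (1) and (a1), the block update on $\mathcal G$ gives

$$\begin{aligned}
\mathcal M_{i,j}&=\Pi_{\mathcal L}(\mathcal R_i), &\qquad \mathcal M_{j,k}&=\Pi_{\mathcal K}(\mathcal R_j)\wedge\Pi_{\mathcal L}(\mathcal R_i),\\
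\mathcal M_{k,j}&=\Pi_{\mathcal K}(\mathcal R_k), &\qquad \mathcal M_{j,i}&=\Pi_{\mathcal L}\big[\Pi_{\mathcal K}(\mathcal R_j)\wedge\Pi_{\mathcal K}(\mathcal R_k)\big].
\end{aligned} \tag{5}$$

On $\hat{\mathcal G}$ one gets (5) with $j$ and $k$ exchanged, and (4) follows. □

### 3.2 Stationary points

**Theorem 1** *For any two communication graphs of $\mathcal S$, there is a bijection between their stationary points which preserves outcomes.*

**Proof.** By lemma 1, it suffices to treat a slide. Let $\mathcal M$ be stationary on $\mathcal G$. Copy its ordinary messages to $\hat{\mathcal G}$, and fill the special arcs by a block update, to obtain $\hat{\mathcal M}$. The block update leaves $\mathcal M$ unchanged, so the two vectors are coupled and have the same outcome.

The vector $\hat{\mathcal M}$ is stationary on special arcs by construction, and on ordinary arcs by part 2 of lemma 2. By (5), a stationary point is determined by its ordinary messages. Hence the reverse slide gives the inverse map. □

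Any dependence on the graph is therefore a matter of accessibility. The order axioms of [1] already prevent two graphs from reaching different outcomes.

**Corollary 1** *Assume systems have a partial order $\sqsubseteq$ with greatest element $\mathbb I$, for which composition and reductions are monotone. Then accessible stationary points on any two communication graphs have the same outcome.*

**Proof.** A stationary point lies below the initial vector, and by monotonicity below every accessible vector. So the outcome of an accessible stationary point is the greatest outcome of a stationary point. By theorem 1, this description does not depend on the graph. □

### 3.3 Terminating systems

The order can be dropped as well, if termination is known.

**Theorem 2** *If $\mathbf A_1$ terminates on every communication graph of $\mathcal S$, then all fair runs, on all communication graphs, end with the same outcome.*

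We first deal with a single graph.

**Lemma 3** *If $\mathbf A_1$ terminates on $\mathcal G$, it has exactly one accessible stationary point on $\mathcal G$.*

**Proof.** Write $\mathcal M\cdot w$ for the effect of a sequence $w$ of updates, applied from left to right. The update of $(i,j)$ only reads arcs $(k,i)$ with $k\ne j$. So no arc reads itself, and no two arcs read each other.

If $b$ reads $a$, then $aba$ and $bab$ both act as $ab$. Indeed, the second $a$ of $aba$ changes nothing, and the first $b$ of $bab$ is overwritten without being read. If neither arc reads the other, the two updates commute and are idempotent. In all cases,

$$\mathcal M\cdot aba=\mathcal M\cdot bab. \tag{6}$$

These relations are familiar for sequential dynamical systems [13].

By termination, every accessible vector leads to a stationary point. Call it *undecided* if it can lead to two different ones. We claim that, for every undecided $\mathcal M$ and every arc $a$, some $\mathcal M\cdot wa$ is undecided.

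Otherwise, each $\mathcal M\cdot wa$ leads to a unique stationary point $\sigma(w)$. By (6), $\mathcal M\cdot wa$ and $\mathcal M\cdot wba$ have the common successor $\mathcal M\cdot waba$. So $\sigma(wb)=\sigma(w)$ for every arc $b$, and $\sigma$ is constant. But $\sigma(w)=\mathcal M\cdot w$ whenever $\mathcal M\cdot w$ is stationary. Thus $\mathcal M$ is not undecided, which proves the claim.

If the initial vector were undecided, we could apply the claim to all arcs in cyclic order. The resulting fair run would be undecided infinitely often, and so never stationary. □

**Proof of theorem 2.** Consider a slide. On both graphs, repeat forever a block update followed by the updates of all ordinary arcs, in the same order. Both runs are fair, so both become stationary. By lemma 2 they are coupled after each round, so their final outcomes agree. Lemmas 3 and 1 conclude. □

### 3.4 Junction systems

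For the most common systems, termination on a single graph already constrains all the others.

**Definition 3** *$\mathcal S$ is a junction system if, for every variable $V$, the components containing $V$ induce a tree $\mathcal G_V$ in a communication graph $\mathcal G$.*

This is the junction graph condition of [14]. It does not depend on the choice of $\mathcal G$, and it holds whenever any two components share at most one variable (see appendix A). The graph $\mathcal G$ itself may have many cycles.

**Theorem 3** *Let $\mathcal S$ be a junction system, and let $\mathbf A_1$ terminate on one communication graph, with outcome $P$. Then every communication graph has an accessible stationary point with outcome $P$. In particular, all communication graphs on which $\mathbf A_1$ terminates give the outcome $P$.*

**Proof.** A *sweep* of $V$ updates the arcs of $\mathcal G_V$ from the leaves to a root and back, as in the tree schedules of [15]. Its result is the only vector that is unchanged outside $\mathcal G_V$ and stationary on the arcs of $\mathcal G_V$.

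Consider a slide. We show that sweeping $V$ on both sides preserves coupling. If $V\notin\mathcal L$, then $\mathcal G_V=\hat{\mathcal G}_V$, and part 2 of lemma 2 applies. If $V\in\mathcal L$, both trees contain the special arcs. Sweep $V$ on $\mathcal G$, copy the ordinary messages to $\hat{\mathcal G}$, and perform a block update there. The two vectors are coupled by part 3. The new vector on $\hat{\mathcal G}$ is unchanged outside $\hat{\mathcal G}_V$. It is stationary on the special arcs, and on the ordinary arcs of $\hat{\mathcal G}_V$ by part 2. So it is the result of the sweep on $\hat{\mathcal G}$.

Now sweep the variables in a fixed cyclic order. This defines a fair run on every communication graph. Suppose it reaches a stationary point $\mathcal M$ on $\mathcal G$. After the next sweep of a variable of $\mathcal L$, the vector on $\hat{\mathcal G}$ is the one built from $\mathcal M$ in the proof of theorem 1. It is therefore stationary, with the same outcome. Lemma 1 extends this to all graphs, and lemma 3 gives the last assertion. □

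## 4 Dependence on the graph for systems with cost functions

### 4.1 Statement

A small example shows that the bijection of theorem 1 need not preserve accessibility.

**Counter-example.** Take binary variables $B,X,Y,Z$ in the $(+,*)$ setting. Components $\mathcal S_1$ and $\mathcal S_3$ impose $B=X$ and $B=Y$. Component $\mathcal S_2$ imposes $B=Z$ with weight $2^B$, and $\mathcal S_4$ imposes $X=Y$ with weight $2^{-X}$. Represent a message by the base 2 logarithm of its weight ratio. An update then adds the other incoming messages, plus $1$ at $\mathcal S_2$ and $-1$ at $\mathcal S_4$.

On the cycle $1,2,3,4$, the terms $1$ and $-1$ alternate, so all messages stay in $\{-1,0,1\}$. On the graph with edges $12,13,14,34$, apply $(4,1),(1,3),(3,4)$ a total of $t$ times, and then $(2,1),(1,3),(3,4),(1,4),(1,2)$. This gives a stationary point whose outcome has log-ratio $1-t$. One graph thus has finitely many accessible stationary outcomes, and the other has infinitely many.

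In this example, the outcome already depends on the schedule when the graph is fixed. One could still hope for invariance when each graph has a unique accessible stationary point. Our main result rules this out.

We work in the $(\min,+)$ setting. An outcome has the *decision* $\mathbf v$, a value for all variables, if each $\mathcal S'_i$ has the restriction of $\mathbf v$ as its only state of least cost.

**Theorem 4** *Let $n\ge3$ and $m\ge1$, and assign an arbitrary set $F(T)\subseteq\{1,\dots,m\}$ to each tree $T$ on $\{1,\dots,n\}$. There are two $(\min,+)$ systems with finite domains and integer costs, in which any two components share at most one variable, whose communication graphs $\mathcal G_T$ are indexed by these trees, and which behave as follows.*

*(a) The first system has on $\mathcal G_T$ one accessible stationary point for each $k\in F(T)$, with outcome $P_k$, and no other. If $F(T)\neq\emptyset$ and arcs are selected independently and uniformly, one of these points is reached almost surely.*

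*(b) The second system has on $\mathcal G_T$ one accessible stationary point for each $k\in F(T)\cup\{0\}$, with outcome $P_k$, and no other. If $F(T)=\emptyset$, then $\mathbf A_1$ terminates on $\mathcal G_T$.*

*In each system, $P_k$ does not depend on $T$ and has a decision. For $k\ne l$, the decisions of $P_k$ and $P_l$ differ on every variable.*

Giving a different singleton to each tree in (a) yields the following.

**Corollary 2** *For every $n\ge3$, there is a finite $(\min,+)$ system with $n^{n-2}$ communication graphs, each of which has exactly one accessible stationary point. Uniformly random updates reach this point almost surely. The decisions obtained on any two graphs differ on every variable.*

These systems are junction systems. So by theorem 3, almost sure convergence in corollary 2 cannot be strengthened to termination, even on a single graph. Part (b) shows that theorem 3 is sharp in turn: besides the common outcome that it imposes, the other graphs may have any finite sets of accessible stationary outcomes.

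The proof has two stages. We first make $\mathbf A_1$ simulate a network of gates exactly. We then design a network that finds out on which tree it is running.

### 4.2 Simulation of networks

A *network* has a finite alphabet $\Omega$ containing a letter $0$, finitely many *gates*, of which $n$ are *stations*, and finitely many *wires*. A wire $y$ goes from a gate, its *writer*, to another gate, its *reader*. It comes with a function $g_y$ of the wires read by its writer, with values in $\Omega$. Wires between two stations are *channels*, and the others are *private*. We require:

- **(n1)** Two gates are joined by at most one private wire.
- **(n2)** Each channel copies a private input of its writer, and no two channels copy the same wire.

**The system.** Wires take values in $\Omega\cup\{*\}$, and the functions $g_y$ read $*$ as $0$. Each private wire is a variable, shared by its two ends. The tuple of all channels is a single variable $B$, shared by all stations. Put

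$$r(0)=0,\qquad r(a)=1\ \ (a\in\Omega\setminus\{0\}),\qquad r(*)=2,$$

$$\varphi_a(y)=[y\ne a]-r(y)\qquad(a\in\Omega).$$

Gate $i$ becomes the component with cost

$$\mathcal C_i=\sum_{x\text{ read by }i}r(x)+\sum_{y\text{ written by }i}\varphi_{g_y}(y). \tag{7}$$

Here $g_y$ is evaluated at the inputs of $i$. The total cost is the number of wires with $y\neq g_y$.

The communication graphs are the graphs $\mathcal G_T$ made of one edge per private wire, and of a tree $T$ on the stations whose edges have label $\{B\}$.

**The registers.** An arc *carries* the wires that make up its label. Each wire has a *register* on every arc that carries it away from its writer. A private wire thus has one register, and a channel has $n-1$. The value *received* on a wire is that of its register on the arc entering the reader.

Registers start at $0$. Selecting an arc rewrites all its registers at once. If the arc leaves the writer of $y$, the register of $y$ becomes $g_y$, evaluated at the received values. Otherwise, it copies the register of $y$ on the preceding arc of $T$.

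**Lemma 4** *Apply the same sequence of updates to $\mathbf A_1$ on $\mathcal G_T$ and to the registers. Then each message is the sum of the following terms:*

- *for each register on its arc, of wire $y$ and value $a$, a forward term equal to $\varphi_a(y)$, or possibly null if $a=0$;*
- *for each wire $y$ that the arc carries away from its reader, a backward term equal to $r(y)$ or null.*

*Null terms have permanently disappeared after $n$ passes over all arcs. The messages are stationary iff the registers are stationary and no term is null. In that case, all registers of a wire $y$ hold the same value $a_y$. The outcome then depends only on $(a_y)_y$, and has this tuple as its decision.*

**Proof.** Initially all terms are null. Consider the update of an arc leaving gate $i$. We use two facts.

First, for every $a\in\Omega$,

$$\min_y\varphi_a(y)=-1,\qquad \min_y\,\big(\varphi_a(y)+r(y)\big)=0, \tag{8}$$

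the first minimum being reached at $y=*$. An output of $i$ appears in exactly one incoming term, which is a backward term. So minimizing over an output leaves a constant, whatever the inputs are. This is the purpose of the value $*$.

Second, an input $x$ of $i$ appears in exactly one incoming term, which is a forward term. Let $\pi_x$ be the sum of this term and of $r(x)$. Then $\pi_x$ vanishes at the received value, and is at least $1$ elsewhere. Since $|\varphi_b-\varphi_c|\le1$ pointwise, any function $g$ of a tuple $\mathbf x$ of inputs, with received values $\mathbf a$, satisfies

$$\min_{\mathbf x}\Big(\sum_{x\in\mathbf x}\pi_x(x)+\varphi_{g(\mathbf x)}(y)\Big)=\varphi_{g(\mathbf a)}(y). \tag{9}$$

There are three kinds of arcs.

*The arc carries a private output $y$.* The other outputs disappear by (8). Channels that $i$ neither reads nor writes occur in separate terms, which reduce to constants. By (9), the message is $\varphi_{g_y(\mathbf a)}(y)$.

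*The arc carries a private input $x$.* All outputs disappear by (8), after which all remaining wires are separated. The forward term of $x$ is excluded from (2). The message is $r(x)$.

*The arc belongs to $T$.* Only private wires are eliminated, and private outputs disappear by (8). By (n2), the minimization over private inputs splits. By (9), each channel $y$ written by $i$ then contributes $\varphi_{g_y(\mathbf a)}(y)$. Each channel $x$ read by $i$ contributes $r(x)$. The terms coming from the other neighbors of $i$ in $T$ pass unchanged.

This proves the form of the messages. Once updated, a forward term leaving the writer, or a backward term leaving the reader, is not null. All other terms are copies of these along $T$, whence the claim on null terms.

The functions $0$, $r$, $\varphi_a$ and $\varphi_a+r$, for $a\in\Omega$, are pairwise distinct up to constants. So a message determines its terms, and the criterion for stationarity follows. At a stationary point, (3) and (7) show that $\mathcal S'_i$ has cost

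$$\sum_{y\text{ written by }i}[y\neq g_y]\;+\sum_{\text{other wires }y\text{ in }\mathcal V_i}[y\ne a_y].$$

This does not involve $T$, and vanishes only when $y=a_y$ for all wires in $\mathcal V_i$. □

### 4.3 A network that identifies its tree

Suppose that station $v$ lies between $u$ and $w$ in $T$. Any news from $u$ then reaches $w$ together with the latest news from $v$. We make $u$ repeat a counter that $v$ has seen first. If $w$ ever finds the counter of $u$ ahead of that of $v$, it knows that $v$ does not lie between $u$ and $w$.

The alphabet consists of the *digits* $\mathbb Z/(m+2)$ and of the *answers* $\langle1\rangle<\dots<\langle m\rangle$. The gates are the stations, one *judge*, and some relays. A *line* is a pair of private wires with a relay of its own between them, which copies the first onto the second.

For each ordered triple $\tau=(u,v,w)$ of distinct stations, we create:

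- a line from the judge to $v$;
- a line from $v$ to $u$, which copies the previous line;
- a channel from $u$ to $w$, which copies the second line, and on which $w$ receives $p_\tau$;
- a channel from $v$ to $w$, which copies the first line, and on which $w$ receives $q_\tau$;
- a line from $w$ to the judge, which copies $p_\tau$, and on which the judge receives $c_\tau$;
- a *report line* from $w$ to the judge, on which the judge receives $d_\tau$.

On the report line, $w$ writes $p_\tau-q_\tau$ if both are digits, and otherwise the largest answer among them. The route from the judge through $v,u,w$ and back to $c_\tau$ is the *loop* of $\tau$.

The judge follows the first applicable rule.

1. If it receives an answer, it writes the largest one on all its outputs.
2. Suppose there are a tree $T'$ and $k\in F(T')$ such that $d_{(u,v,w)}=k$ for all triples with $uw\in T'$. Then it writes $\langle k\rangle$ on all its outputs, for the largest such $k$.
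3. Otherwise, it writes $c_\tau+1$ on the loop of each $\tau$.

This defines system (a). System (b) differs only in rule 3, where the judge writes $m$ if $c_\tau=m$.

Conditions (n1) and (n2) hold, and two components share at most one variable. The conventions of [1] on variable sets are also met. Each component has at least two variables, so no $\mathcal V_i$ contains another. Each cost (7) depends on all its outputs, and by (8) on all its inputs. In particular, every station depends on $B$. For $n=3$, there are 28 components.

To follow a run, we use its *integer copy*. It has the same sequence of updates, but integer registers. Differences are computed in $\mathbb Z$, and the judge always writes $c_\tau+1$ in case (a), or $\min(c_\tau+1,m)$ in case (b). By induction on the updates, each actual register holds either an answer or the residue of its integer copy.

Let $x_0,\dots,x_l$ be the integer registers along the loop of $\tau$. Here $x_0$ is written by the judge, $x_1$ is received by $v$, and $x_l=c_\tau$. The inequalities

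$$x_l+1\ \ge\ x_0\ \ge\ x_1\ \ge\ \dots\ \ge\ x_l \tag{10}$$

hold initially and are preserved by every update. No update decreases an $x_t$, and in case (b) they all stay in $\{0,\dots,m\}$.

**Lemma 5** *In a run on $\mathcal G_T$, the condition of rule 2 can only be met with $T'=T$. Consequently, an answer $\langle k\rangle$ can only appear if $k\in F(T)$.*

**Proof.** Let $\tau=(u,v,w)$, with $v$ on the path from $u$ to $w$ in $T$. Consider the integer copy. On the arc of this path that leaves $v$, both channels of $\tau$ are rewritten in the same update. The channel from $u$ gets some $x_t$ with $t>1$, and the channel from $v$ gets $x_1$. By (10), their difference is $0$ or $-1$. Each later arc of the path copies both values at once. So the integer value of $p_\tau-q_\tau$, and hence of $d_\tau$, is always $0$ or $-1$.

Neither is congruent modulo $m+2$ to a number $k\in\{1,\dots,m\}$. If the condition of rule 2 holds for $T'$, then for each edge $uw$ of $T'$ no station lies between $u$ and $w$ in $T$. Thus $T'\subseteq T$, and $T'=T$. Only rule 2 creates answers. □

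**Lemma 6** *Let $k\in F(T)$.*
1. *In both systems, updates on $\mathcal G_T$ can lead from the initialization to registers that all hold $\langle k\rangle$.*
2. *In system (a), every finite run on $\mathcal G_T$ can be continued until all registers hold a common answer.*

**Proof.** We treat, one after the other, the triples $\tau=(u,v,w)$ with $uw\in T$. A *turn* updates the arcs of the loop of $\tau$ in order, starting at the judge. The only arc of $T$ that it uses is $(u,w)$.

From the first turn on, the integer value of $q_\tau$ is constant. Indeed, either its register is not on $(u,w)$ and is never rewritten, or it copies a register on another arc of $T$, since $u\neq v$. In system (a), each further turn raises the integer value of $p_\tau$ by one. So after some turns, $p_\tau-q_\tau\equiv k$ modulo $m+2$. We then update the two arcs of the report line of $\tau$, and do not touch them while treating the other triples.

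At the end, each of these $d_\tau$ is $k$ or an answer, so rule 1 or rule 2 applies. Update all outputs of the judge, which now hold a common answer. The remaining registers depend on one another without cycles. Enough passes over the other arcs therefore give this answer to all of them. This proves 2.

For 1, start from the initialization. All registers of $\tau$ are still $0$ when its treatment begins, and $q_\tau$ stays $0$ during the turns. So $k$ turns suffice, in both systems, since $k\le m$. By lemma 5, rule 2 cannot apply before the last report is delivered, so no answer appears earlier. It then applies with the answer $\langle k\rangle$. □

### 4.4 Accessible stationary points

**Proof of theorem 4.** We first list the stationary values of the registers. If the judge follows rule 1 or 2, its outputs hold a common answer $\langle k\rangle$, and then so do all registers. Conversely, such registers are stationary, by rule 1. Lemma 4 associates with them one stationary point, whose outcome $P_k$ does not depend on $T$. Its decision is $\langle k\rangle$ on every wire.

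If the judge follows rule 3, stationarity requires it to write $c_\tau$ itself on the loop of $\tau$. This is impossible in system (a). In system (b), it forces the value $0$ on report lines and $m$ on all other wires. This defines $P_0$. The decisions of the $P_k$ differ on every wire, hence on every variable.

By lemmas 4, 5 and 6, the point with outcome $P_k$, $k\ge1$, is accessible on $\mathcal G_T$ iff $k\in F(T)$.

For (a), let $F(T)\ne\emptyset$. Random updates define a Markov chain on the accessible message vectors, which are finitely many by lemma 4. By lemmas 6 and 4, a stationary point can be reached from each of them. The chain is therefore absorbed almost surely.

For (b), update cyclically all arcs except those holding the registers of report lines. All $d_\tau$ remain $0$, so the judge always follows rule 3. The loops rise to $m$, and the other registers of the channels follow. The report lines already hold $m-m=0$. So the registers are stationary, and by lemma 4 the point with outcome $P_0$ is accessible on every $\mathcal G_T$.

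Finally, let $F(T)=\emptyset$ in (b), and take a fair run. No answer appears, by lemma 5. The loop registers are nondecreasing and bounded, so they become constant. All other registers depend on them without cycles, and become constant too. By fairness, the registers are then stationary and null terms disappear. Hence $\mathbf A_1$ terminates on $\mathcal G_T$. □

**Remark.** All the decisions above have total cost $0$, but the phenomenon is not a way of breaking ties. Give the judge one more output $y$, with the same function as one of its other outputs. Add binary variables $Z_1,Z_2,Z_3$, and three components with costs

$$r(y)+[y\ne\langle1\rangle]\,[Z_1=Z_2],\qquad [Z_2=Z_3],\qquad [Z_3=Z_1].$$

These costs are invariant when all $Z_t$ are flipped, so messages on the $Z_t$ remain null. The first new component then sends $r(y)$ to the judge, like any reader, and the analysis of the wires is unchanged. However, a state now has total cost $0$ only if $y=\langle1\rangle$, which forces $\langle1\rangle$ on all wires. In system (a), the algorithm thus finds the unique optimal value of every wire when $F(T)=\{1\}$. It is wrong on every wire when $F(T)=\{2\}$.

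## 5 Conclusion

Accessible stationary points do depend on the communication graph, which answers the question of [1]. They can do so arbitrarily, even when each graph has only one and reaches it almost surely. The stationary equations are not the cause, since the basic axioms make them equivalent on all communication graphs. The graph acts by restricting the order in which information can arrive, and a $(\min,+)$ system can detect these restrictions. Termination under all fair schedules, on all communication graphs, removes the effect without any order or involutivity.

Two points are not settled here. First, we do not know whether theorem 3 needs the junction assumption. If two terminating graphs gave different outcomes, every sequence of slides between them would pass through a non-terminating graph. Second, theorem 4 concerns the $(\min,+)$ setting. For $(+,*)$ we only have the small counter-example of section 4.1, and theorems 2 and 3 do not address merely asymptotic convergence.

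## A Structure of communication graphs

For a nonempty set $\mathcal L$ of variables, let $I_{\mathcal L}=\{i:\mathcal L\subseteq\mathcal V_i\}$. The *$\mathcal L$-classes* are the connected components of $I_{\mathcal L}$ for the pairs whose label strictly contains $\mathcal L$. They depend only on the sets $\mathcal V_i$. A pair taken in two different $\mathcal L$-classes has label exactly $\mathcal L$.

**Lemma 7** *A spanning subgraph $\mathcal G$ of $\mathcal G^{cnx}$ is a communication graph iff, for every nonempty $\mathcal L$, its edges labeled $\mathcal L$ form a spanning tree on the $\mathcal L$-classes. In that case, each $I_{\mathcal L}$ and each $\mathcal L$-class induces a connected subgraph of $\mathcal G$.*

**Proof.** Call $\mathcal G$ a *join graph* if every nonempty $I_{\mathcal L}$ induces a connected subgraph. The graph $\mathcal G^{cnx}$ is a join graph, and so is any graph between a join graph and $\mathcal G^{cnx}$. An edge of a join graph is superfluous iff its removal leaves a join graph. Communication graphs are therefore exactly the minimal join graphs.

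In a join graph, the edges labeled $\mathcal L$ must connect the $\mathcal L$-classes. Conversely, assume they do for every $\mathcal L$, and argue by downward induction on $\mathcal L$. A pair with label $\mathcal L'\supsetneq\mathcal L$ is joined in $\mathcal G$ within $I_{\mathcal L'}$, hence within its $\mathcal L$-class. So each class is connected, and therefore $I_{\mathcal L}$ is connected.

The conditions for different $\mathcal L$ involve disjoint sets of edges. Minimality thus means that each of these sets is a spanning tree on the classes. □

In particular, the number of edges with a given label is the same in all communication graphs. The connected graph induced on $I_{\{V\}}$ thus always has the same number of edges, so definition 3 does not depend on $\mathcal G$. If any two components share at most one variable, the $\{V\}$-classes are singletons and this graph is a tree.

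**Proof of lemma 1.** Let $\mathcal G\neq\hat{\mathcal G}$ be communication graphs. Take an edge $\hat e$ of $\hat{\mathcal G}$ which is not in $\mathcal G$, with label $\mathcal L$. By lemma 7 and the exchange property of spanning trees, there is an edge $e$ of $\mathcal G$, labeled $\mathcal L$ and not in $\hat{\mathcal G}$, such that $\mathcal G-e+\hat e$ is a communication graph.

Removing $e$ splits $I_{\mathcal L}$ into two unions of classes, $J$ and $K$, each connected in $\mathcal G-e$. Every pair in $J\times K$ has label $\mathcal L$, and completes $\mathcal G-e$ into a communication graph. Both $e$ and $\hat e$ are such pairs. Move the end of $e$ in $J$ along a path of $J$ to the end of $\hat e$, one edge at a time, and then do the same in $K$. Each move is a slide.

The resulting graph has one more edge in common with $\hat{\mathcal G}$, and we conclude by induction. □
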